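\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}_n}
\newcommand{\range}{\operatorname{range}}
\newcommand{\uthr}{\bar\omega_i^{\mathrm{thr}}}
\newcommand{\lthr}{\underline\omega_i^{\mathrm{thr}}}
\newcommand{\longthmtitle}[1]{\textit{(#1).}}
\newcommand{\oprocend}{\hfill$\bullet$}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\allowdisplaybreaks

\begin{document}

\title{An elementary proof of the transient frequency control theorem
  for power networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
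  Zhang and Cort\'es introduced a distributed controller that confines
  the frequencies of selected buses of a power network to safe
  intervals without changing the steady state. This paper gives a
  short, self-contained proof of their main theorem. The setting is
  theirs: linearized swing dynamics on a connected network with
  positive inertia and damping, piecewise continuous injections that
  are eventually constant, and a steady-state frequency interior to
  the dead zone of each controller. The dead zone makes the control
  input integrable, and integrating one identity then shows that the
  energy tends to zero. A single sign condition gives both invariance
  and monotone recovery. The only result we use from the theory of
  differential equations is the basic existence and uniqueness
  theorem. LaSalle's invariance principle and Nagumo's theorem are not
  needed.
\end{abstract}

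\section{Introduction}

A disturbance can push the frequency of a generator past its
protection limits even when the network is headed for an acceptable
steady state. A controller that prevents this has to override the
natural dynamics near the limits, and one must then show that its
interventions do not destroy stability. Zhang and
Cort\'es~\cite{ZC:18} gave an explicit distributed controller with
both guarantees. Our purpose is to derive these guarantees directly
from the formula for the controller, using little more than calculus.

\subsubsection*{Literature review}
The theorem we prove is the main result of~\cite{ZC:18}, where it is
stated without proof. The closest earlier work is the journal
version~\cite{ZC:19}, which proves a local counterpart for sinusoidal
power flows and constant injections. Its analysis rests on four
auxiliary results. These are a stability lemma obtained from LaSalle's
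invariance principle, a boundary criterion obtained from Nagumo's
theorem, a lemma reducing a barrier inequality in the style
of~\cite{AXGT:17} to that criterion, and a Lipschitz estimate
\cite[Lemmas~4.1, 4.3, 4.4 and Prop.~5.1]{ZC:19}. The later
work~\cite[Lemma~3.1]{ZC:mpc} considers general controllers with a
dead zone, but it extracts only a sign condition from the dead zone and
again concludes with LaSalle's principle. Recent papers study other
barrier-based filters, for frequency containment with local
measurements~\cite{AD:26} and for general linear systems~\cite{MMA:26}.
We know of no proof of the theorem that departs from the route
of~\cite{ZC:19}.

Several ingredients below are borrowed. The energy function, the
reason why the controller is Lipschitz, and the passage from
convergence to finite-time recovery come from~\cite{ZC:18,ZC:19}.
Differentiating the product of position and momentum is the classical
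device behind the virial theorem and the multiplier method for damped
waves~\cite{VK:94}. In power networks, such cross terms have been used
to build strict Lyapunov functions~\cite{WDM:18}. Our safety step is
the usual exit-time argument for a scalar differential inequality.

\subsubsection*{Statement of contributions}
We prove all five assertions of the theorem of~\cite{ZC:18} under its
original hypotheses (Assumptions~\ref{as:injection}
and~\ref{as:deadzone} below). The proof makes two simplifications.
First, we keep the control term that~\cite{ZC:19} discards from the
energy balance. Because the controller acts only at a positive distance
from the steady-state frequency, this term dominates a multiple of the
input magnitude. One inequality then gives global existence, stability,
and integrability of the input, and it covers the period in which the
injections vary. Convergence follows from one further integration,
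without limit sets or an invariance principle. Second, we examine the
frequency outside the safe interval instead of on its boundary. There
the derivative has a strict sign, which gives invariance and monotone
recovery together and removes the need for Nagumo's theorem and both
invariance lemmas. The proof also bounds the total control effort. To
show that these savings do not come from linearity, we apply the same
steps to the local result of~\cite{ZC:19} for sinusoidal flows and
constant injections.

\section{Preliminaries}

We collect here our notation and the standard facts that we use.

\subsubsection{Notation}
We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the $1$-norm and the
Euclidean norm, $\ones$ for the all-ones vector, and $[A]_i$ for row
$i$ of a matrix $A$. The pseudoinverse $A^\dagger$ satisfies
$AA^\dagger z=z$ for $z\in\range(A)$. A class-$\mathcal K$ function is
a continuous, strictly increasing map $\alpha:\real\to\real$ with
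$\alpha(0)=0$. As in~\cite{ZC:18}, \emph{Lipschitz} means locally
Lipschitz, uniformly in time. A piecewise continuous function has
finite one-sided limits and finitely many discontinuities on each
bounded interval.

\subsubsection{Differential equations}
Let $f(t,x)$ be piecewise continuous in $t$ and Lipschitz in $x$. Then
$\dot x=f(t,x)$ has a unique maximal solution from each initial state,
and this solution is defined for all $t\geqslant0$ if it is
bounded~\cite[Thms.~3.1 and~3.3]{HK:02}. Solutions are continuous and
piecewise continuously differentiable. Relations involving derivatives
are understood to hold away from the discontinuity times.

\subsubsection{Graph theory}
Orient the $m$ edges of a connected graph on $n$ vertices arbitrarily.
Row $k$ of the incidence matrix $D\in\real^{m\times n}$ has entry $1$
at the head of edge $k$, entry $-1$ at its tail, and zeros elsewhere.
The kernel of $D$ is spanned by $\ones$. Hence, for positive definite
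$Y$, the range of $D^TYD$ is the orthogonal complement of~$\ones$.

\section{Problem statement}

This section recalls the model and the controller of~\cite{ZC:18}.

\subsection{Power network model}
The buses and lines form a connected graph with incidence matrix $D$.
The inertias $M_i$, the damping coefficients $E_i$, and the line
susceptances are positive, and they form the diagonal matrices $M$,
$E$, and $Y_b$. The state $x=(\lambda,\omega)$ consists of the angle
differences across the lines and the frequency deviations at the buses.
It obeys
\begin{subequations}\label{eq:swing}
  \begin{align}
    \dot\lambda&=D\omega,\qquad \lambda(0)\in\range(D),\\
    M\dot\omega&=-E\omega-D^TY_b\lambda+u+p(t),
  \end{align}
\end{subequations}
where $u_i=0$ unless $i$ belongs to a given set $\mathfrak C$ of
controlled buses. Since $\dot\lambda\in\range(D)$, the state space is
$\range(D)\times\real^n$, and stability always refers to this space.

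\begin{assumption}\longthmtitle{Eventually constant
    injections}\label{as:injection}
  The injection $p$ is piecewise continuous, and there are $\bar t>0$
  and $p^*\in\real^n$ with $p(t)=p^*$ for $t\geqslant\bar t$.
\end{assumption}

In particular, $p$ is bounded. Set
$\omega_\infty\triangleq\sum_ip_i^*/\sum_iE_i$. The vector
$p^*-\omega_\infty E\ones$ is orthogonal to $\ones$, so exactly one
$\lambda_\infty\in\range(D)$ satisfies
\begin{equation}\label{eq:equilibrium}
  D^TY_b\lambda_\infty=p^*-\omega_\infty E\ones .
\end{equation}
The steady state is
$x_\infty\triangleq(\lambda_\infty,\omega_\infty\ones)$.

\subsection{Controller and control goal}
Each $i\in\mathfrak C$ has safe bounds and thresholds
$\underline\omega_i<\lthr<\uthr<\bar\omega_i$, and Lipschitz
class-$\mathcal K$ functions $\bar\alpha_i$ and $\underline\alpha_i$.
Let
\[
  q_i\triangleq E_i\omega_i+[D^TY_b]_i\lambda-p_i(t),
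\]
so that $M_i\dot\omega_i=u_i-q_i$. The controller is
\begin{equation}\label{eq:controller}
  u_i=
  \begin{cases}
    \min\Big\{0,\,q_i-\dfrac{\bar\alpha_i(\omega_i-\bar\omega_i)}
    {\omega_i-\uthr}\Big\} & \omega_i>\uthr,\\[2ex]
    \max\Big\{0,\,q_i+\dfrac{\underline\alpha_i(\underline\omega_i-\omega_i)}
    {\lthr-\omega_i}\Big\} & \omega_i<\lthr,\\[2ex]
    0 & \text{otherwise}.
  \end{cases}
\end{equation}
We call $[\lthr,\uthr]$ the \emph{dead zone} and
$[\underline\omega_i,\bar\omega_i]$ the \emph{safe interval} of
bus~$i$.

\begin{assumption}\longthmtitle{Steady state inside the dead
    zones}\label{as:deadzone}
  For each $i\in\mathfrak C$, one has $\lthr<\omega_\infty<\uthr$.
\end{assumption}

We can therefore fix $\delta>0$ such that every dead zone contains
$[\omega_\infty-\delta,\omega_\infty+\delta]$. The goal is to show that
the closed loop converges to $x_\infty$ and that each safe interval is
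invariant and is reached in finite time.

\section{Constraints met by the controller}

The next result lists everything that we need to know about the
controller.

\begin{lemma}\longthmtitle{Pointwise properties}\label{le:pointwise}
  Under Assumptions~\ref{as:injection} and~\ref{as:deadzone}, the
  controller~\eqref{eq:controller} has the following properties for
  each $i\in\mathfrak C$.
  \begin{enumerate}
  \item\label{it:margin} At every state,
    $(\omega_i-\omega_\infty)u_i\leqslant-\delta|u_i|$.
  \item\label{it:sign} If $\omega_i>\bar\omega_i$, then $u_i-q_i<0$.
    If $\omega_i<\underline\omega_i$, then $u_i-q_i>0$.
  \item\label{it:lipschitz} The input $u_i$ is Lipschitz in $x$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For~\ref{it:margin}, note that $u_i<0$ requires
  $\omega_i>\omega_\infty+\delta$, and $u_i>0$ requires
  $\omega_i<\omega_\infty-\delta$. For~\ref{it:sign}, the relevant
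  fraction in~\eqref{eq:controller} is positive outside the safe
  interval, so the minimum is below $q_i$ and the maximum is
  above~$q_i$.

  For~\ref{it:lipschitz}, we argue as in~\cite[Prop.~5.1]{ZC:19}. Away
  from the two thresholds, $u_i$ is built from Lipschitz functions and
  nonvanishing denominators. As $\omega_i$ approaches a threshold from
  outside the dead zone, the relevant fraction tends to $-\infty$,
  while $q_i$ is locally bounded uniformly in $t$. Thus $u_i$ vanishes
  identically near each state with $\omega_i\in\{\lthr,\uthr\}$.
\end{proof}

\section{Closed-loop analysis}

We first prove the theorem of~\cite{ZC:18} and then indicate the
changes needed for sinusoidal flows.

\subsection{Transient frequency control}

\begin{theorem}\longthmtitle{Stability and frequency
    safety~\cite{ZC:18}}\label{th:main}
  Under Assumptions~\ref{as:injection} and~\ref{as:deadzone}, the
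  system~\eqref{eq:swing} with the controller~\eqref{eq:controller} has
  the following properties, for every initial state in
  $\range(D)\times\real^n$.
  \begin{enumerate}
  \item\label{it:exist} There is a unique solution, defined for all
    $t\geqslant0$.
  \item\label{it:converge} The solution converges to $x_\infty$. If $p$
    is constant, then $x_\infty$ is globally asymptotically stable.
  \item\label{it:inactive} There is $t_0>0$ such that $u(t)=0$ for all
    $t\geqslant t_0$.
  \item\label{it:invariant} If $i\in\mathfrak C$ and $\omega_i$ starts
    in its safe interval, then it remains there.
  \item\label{it:recover} If $i\in\mathfrak C$ and $\omega_i$ starts
    outside its safe interval, then it moves strictly monotonically
    toward the interval, reaches it in finite time, and remains there.
  \end{enumerate}
\end{theorem}
\begin{proof}
  By Lemma~\ref{le:pointwise}\ref{it:lipschitz}, there is a unique
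  maximal solution. Put $z=\lambda-\lambda_\infty$,
  $w=\omega-\omega_\infty\ones$, and $d=p-p^*$.
  By~\eqref{eq:equilibrium},
  \[
    \dot z=Dw,\qquad M\dot w=-Ew-D^TY_bz+u+d .
  \]

  \emph{Step 1: energy.} Let $V=\frac12z^TY_bz+\frac12w^TMw$. Then
  $\dot V=-w^TEw+w^Tu+w^Td$. Using
  Lemma~\ref{le:pointwise}\ref{it:margin} and
  $2w^Td\leqslant w^TEw+d^TE^{-1}d$, we get
  \begin{equation}\label{eq:dissipation}
    \dot V+\tfrac12w^TEw+\delta\|u\|_1\leqslant\tfrac12d^TE^{-1}d .
  \end{equation}
  Since $d$ vanishes after $\bar t$, integration gives
  \begin{equation}\label{eq:budget}
    V(t)+\int_0^t\big(\tfrac12w^TEw+\delta\|u\|_1\big)\,ds\leqslant K,
  \end{equation}
  where $K\triangleq V(0)+\frac12\int_0^{\bar t}d^TE^{-1}d\,ds$. So the
  solution is bounded, which proves~\ref{it:exist}, and $\|w\|_2^2$ and
  $\|u\|_1$ are integrable on $[0,\infty)$. By~\eqref{eq:dissipation},
  $V$ is nonincreasing after $\bar t$. If $p$ is constant, then
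  $V(t)\leqslant V(0)$ for all $t$, so $x_\infty$ is stable.

  \smallskip
  \emph{Step 2: convergence.} Let $\phi=D^\dagger z$ and $H=\phi^TMw$.
  Since $z\in\range(D)$, we have $\phi^TD^TY_bz=z^TY_bz$. Hence, for
  $t>\bar t$,
  \begin{equation}\label{eq:virial}
    2V+\dot H=(w+D^\dagger Dw)^TMw+\phi^T(u-Ew).
  \end{equation}
  Because the solution is bounded, $H$ is bounded and the right-hand
  side is at most $C(\|w\|_2+\|u\|_1)$ for some constant $C$. Integrate
  over $[\bar t,\bar t+\tau]$, where $V$ is nonincreasing.
  By~\eqref{eq:budget} and the Cauchy--Schwarz inequality,
  \begin{align*}
    2\tau\,V(\bar t+\tau)
    &\leqslant2\sup|H|
      +C\int_{\bar t}^{\bar t+\tau}\!\big(\|w\|_2+\|u\|_1\big)\,ds\\
    &=O(1+\sqrt\tau).
  \end{align*}
  Thus $V\to0$, which completes~\ref{it:converge}. In particular, there
  is $t_0>0$ after which every controlled frequency lies in its dead
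  zone. This proves~\ref{it:inactive} and shows that every safe
  interval is reached by time~$t_0$.

  \smallskip
  \emph{Step 3: safety.} Let $i\in\mathfrak C$, and suppose that
  $\omega_i(t)>\bar\omega_i$ for some $t>0$. Take the least
  $s\in[0,t)$ such that $\omega_i>\bar\omega_i$ on $(s,t]$. By
  Lemma~\ref{le:pointwise}\ref{it:sign}, $\omega_i$ is strictly
  decreasing on $[s,t]$, so $\omega_i(s)>\bar\omega_i$. Continuity and
  minimality force $s=0$. The case $\omega_i(t)<\underline\omega_i$ is
  symmetric. So a frequency that is unsafe at time $t$ has been unsafe,
  and moving strictly toward its safe interval, throughout $[0,t]$.
  This proves~\ref{it:invariant} and the rest of~\ref{it:recover}.
\end{proof}

\begin{remark}\longthmtitle{Total control effort}
  Inequality~\eqref{eq:budget} contains the estimate
  \[
    \int_0^\infty\|u(t)\|_1\,dt\leqslant K/\delta .
  \]
  Neither $K$ nor $\delta$ depends on $\bar\alpha_i$ or
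  $\underline\alpha_i$. The same bound on the accumulated effort
  therefore holds however these functions are tuned. \oprocend
\end{remark}

\subsection{Sinusoidal power flows}

This subsection is not needed for Theorem~\ref{th:main}. It treats the
model of~\cite{ZC:19}, in which $p$ is constant and $D^TY_b\lambda$ is
replaced by $D^TY_b\sin\lambda$, both in~\eqref{eq:swing} and in $q_i$.
The sine acts componentwise. Let $\Gamma=[-\pi/2,\pi/2]^m$, and suppose
that some $\lambda_\infty\in\range(D)$ in the interior of $\Gamma$
satisfies $D^TY_b\sin\lambda_\infty=p-\omega_\infty E\ones$. Define
\[
  U(\lambda)=\sum_{k=1}^m[Y_b]_{k,k}
  \int_{\lambda_{\infty,k}}^{\lambda_k}
  (\sin r-\sin\lambda_{\infty,k})\,dr,
\]
and now let $V=U+\frac12w^TMw$ and $c=\min_{\partial\Gamma}U$. The next
result gives the six conclusions of~\cite[Thm.~5.3]{ZC:19}.

\begin{proposition}\longthmtitle{Local version for sinusoidal
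    flows}\label{pr:sine}
  In this setting, let Assumption~\ref{as:deadzone} hold, and suppose
  that $\lambda(0)\in\Gamma\cap\range(D)$ and $V(0)<c$. Then the
  conclusions of Theorem~\ref{th:main} hold, with local in place of
  global asymptotic stability. Moreover,
  $\lambda(t)\in\Gamma\cap\range(D)$ and $V(t)\leqslant V(0)$ for all
  $t\geqslant0$.
\end{proposition}
\begin{proof}
  The proof of Lemma~\ref{le:pointwise} is unchanged. The sine is
  strictly increasing on $[-\pi/2,\pi/2]$, so on $\Gamma$ we have
  \begin{equation}\label{eq:convex}
    0\leqslant U(\lambda)\leqslant
    z^TY_b(\sin\lambda-\sin\lambda_\infty),
  \end{equation}
  and $U$ vanishes only at $\lambda_\infty$. In particular, $c>0$.
  Again $\dot V=-w^TEw+w^Tu$, so \eqref{eq:dissipation} holds with
  $d=0$. Hence $U\leqslant V\leqslant V(0)<c$, and $\lambda$ never
  meets $\partial\Gamma$. On $\Gamma\times\real^n$, the function $V$ is
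  positive definite about $x_\infty$ and has compact sublevel sets, so
  the conclusions of Step~1 follow. In the computation of $\dot H$, the
  right-hand side of~\eqref{eq:convex} takes the place of $z^TY_bz$.
  Thus~\eqref{eq:virial} becomes
  \[
    V+\dot H\leqslant(\tfrac12w+D^\dagger Dw)^TMw+\phi^T(u-Ew).
  \]
  The same integration gives $V\to0$. The end of Step~2 and all of
  Step~3 apply without change.
\end{proof}

\section{Conclusions}

We have proved the transient frequency control theorem of Zhang and
Cort\'es from three pointwise properties of their controller. The
Lipschitz property gives unique solutions, the margin provided by the
dead zone gives stability and convergence, and the sign of the
frequency derivative outside the safe interval gives invariance and
monotone recovery. The argument uses positive inertia and damping at
every bus, as the theorem assumes. We have not examined whether an
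equally short proof is available when some of these coefficients vanish
or when the actuators saturate.

\begin{thebibliography}{9}

\bibitem{ZC:18}
Y.~Zhang and J.~Cort\'es, ``Distributed transient frequency control in
power networks,'' in \emph{IEEE Conf.\ on Decision and Control}, 2018,
arXiv:1809.07176.

\bibitem{ZC:19}
Y.~Zhang and J.~Cort\'es, ``Distributed transient frequency control for
power networks with stability and performance guarantees,''
\emph{Automatica}, vol.~105, 2019. Results are numbered as in
arXiv:1809.05642.

\bibitem{AXGT:17}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier
function based quadratic programs for safety critical systems,''
\emph{IEEE Transactions on Automatic Control}, vol.~62, no.~8,
pp.~3861--3876, 2017.

\bibitem{ZC:mpc}
Y.~Zhang and J.~Cort\'es, ``Model predictive control for transient
frequency regulation of power networks,'' arXiv:1901.07543, 2019.

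\bibitem{AD:26}
D.~Ajeyemi and E.~Dall'Anese, ``Decentralized control barrier function
filters for frequency containment with inverters,'' arXiv:2611.34558,
2026.

\bibitem{MMA:26}
S.~S. Mousavi, P.~Mestres, and A.~D. Ames, ``Stability analysis in
multi-constraint safety filters for linear systems,'' arXiv:2606.15942,
2026.

\bibitem{VK:94}
V.~Komornik, \emph{Exact Controllability and Stabilization: The
Multiplier Method}. Masson and Wiley, 1994.

\bibitem{WDM:18}
E.~Weitenberg, C.~De~Persis, and N.~Monshizadeh, ``Exponential
convergence under distributed averaging integral frequency control,''
\emph{Automatica}, vol.~98, 2018, arXiv:1608.03798.

\bibitem{HK:02}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\end{thebibliography}

\end{document}
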